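# LAGRANGE-TYPE FUNCTIONS WITH WEIGHTED CONSTRAINTS: ZERO DUALITY GAP WITHOUT LOWER SEMICONTINUITY OF THE PERTURBATION FUNCTION

Claude

*Autonomous unpublished manuscript*

We extend the zero duality gap theorem of Evtushenko, Rubinov and Zhadan for problems with $m$ inequality constraints and an objective bounded below by a positive number. Later versions of this theorem require the perturbation function to be lower semicontinuous. We show that, once the constraints are multiplied by a suitable weight depending on their values, a closure condition on the image of the problem is enough. This condition is strictly weaker for $m\ge2$, and it is necessary for every upper semicontinuous separation function that guarantees weak duality. For $m\ge 2$, no jointly upper semicontinuous function of this kind with a $\sigma$-compact parameter set serves all problems satisfying the condition. For mixed-integer problems with semialgebraic constraints, under growth assumptions on the data, power weights always suffice if and only if the field of coefficients has a Diophantine property. For linear constraints of full column rank with algebraic coefficients and $n\ge2$ integer variables, the critical power is $n-1$.

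Keywords: Constrained optimization; Auxiliary function; Separation function; Zero duality gap; Perturbation function; Mixed-integer programming; Diophantine approximation

## 1 INTRODUCTION

Duality is a standard source of lower bounds in global optimization. For nonconvex problems the bounds supplied by the classical Lagrangian are seldom tight, and a large literature is devoted to nonlinear substitutes for it. In this paper we determine how far such substitutes can go.

We deal with the following problem $P(f,g)$:

> *minimize a real function $f$ over those points $x$ of a metric space $X$ which satisfy $g(x)\le0$, where $g=(g^1,\dots,g^m)$ maps $X$ into $\mathbb R^m$.*

Let $\rho$ be its optimal value and let $Y\subseteq X$ contain the feasible set. A separation function $h(u,v;\omega)$ with parameter $\omega\in\Omega$ generates an auxiliary (Lagrange-type) function and a dual function:

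$$M(x,\omega)=h(f(x),g(x);\omega),\qquad \mathcal Q(\omega)=\inf_{x\in Y}M(x,\omega).$$

The *zero duality gap property* is the equality

$$\sup_{\omega\in\Omega}\mathcal Q(\omega)=\rho. \tag{1}$$

Evtushenko, Rubinov and Zhadan [6, Theorem 7.1], following Andramonov [1], proved (1) for a wide class of increasing functions $h$ that depend on $v$ only through its positive part $v_+$. They assumed that $f$ is uniformly continuous with positive infimum, and that the relaxed feasible set is upper semicontinuous with respect to the relaxation.

The continuity hypotheses were later replaced by lower semicontinuity of the perturbation function at the origin. Rubinov, Huang and Yang [16] showed that this property characterizes (1) for generalized augmented Lagrangians and for nonlinear Lagrangians; see also [17] and the unified scheme of Wang, Yang and Yang [20]. Dolgopolik [5] computed the optimal dual value for an axiomatic class of augmented Lagrangians. He observed that, under suitable assumptions, the gap depends on the problem and not on the member of the class.

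There is indeed a barrier here. If the perturbation function is not lower semicontinuous, every upper semicontinuous increasing separation function that guarantees weak duality leaves a gap (Proposition 2.2). This happens for some smooth convex problems in the plane, and for some integer programs with two variables.

We pass the barrier by letting the penalty for one constraint grow with the slack of the others. Given a function $h$ from the class of [6], we consider

$$h_w(u,v;\omega)=h\bigl(u,\,w(\|v\|)v;\,\omega\bigr), \tag{2}$$

where $w$ is an increasing weight. Our main result, Theorem 3.1, says that some weight gives (1) whenever the closure of the image $(f,g)(Y)$ contains no point $(u,v)$ with $u<\rho$ and $v\le0$. No upper semicontinuous separation function that guarantees weak duality can do without this condition. The condition holds, for example, for continuous problems on closed subsets of $\mathbb R^n$ whose constraints include $x\ge0$.

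The weight depends on the problem, so we next ask when it can be prescribed. In Section 4 we show that every jointly upper semicontinuous family with weak duality and a $\sigma$-compact parameter set is dominated by a single weight. For $m\ge2$, no such family serves all problems satisfying the closure condition.

Sections 5 and 6 treat unbounded mixed-integer problems whose constraint values control the size of the variables. For semialgebraic constraints and objectives with polynomially growing Lipschitz constants, we characterize the fields of coefficients for which power weights always suffice. Over these fields, one explicit auxiliary function with a scalar parameter is exact. For linear constraints with algebraic coefficients we find the critical power.

Exact duality for mixed-integer problems has been established for linear and convex quadratic problems with rational data [7, 9], for some convex problems [2], and for nonconvex problems under compactness assumptions [13]. These works use norms as penalties and therefore remain on the lower semicontinuous side of the barrier.

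Several of our tools are classical. The image space viewpoint is due to Giannessi [8]. Multipliers depending on the point appear in the Positivstellensatz [19]. Polynomial growth factors appear in the error bounds of Hörmander [11] and of Luo and Luo [14]. Jiao, Pham and Tuyen [12] apply Łojasiewicz inequalities on unbounded sets to exact penalization of semialgebraic problems in continuous variables.

## 2 PRELIMINARIES

The notation is as follows:

- $\|\cdot\|$ is the maximum norm and $\langle\cdot,\cdot\rangle$ is the usual inner product;
- $v_+$ is the coordinate-wise positive part of $v$, and $e_i$ is the $i$-th unit vector;
- "increasing" means nondecreasing for the coordinate-wise order;
- $c$ and $C$ are positive constants, which may change from line to line.

Throughout, the feasible set $X_0=\{x\in X:g(x)\le0\}$ is nonempty and $X_0\subseteq Y\subseteq X$. As in [6, Section 7], we assume that

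$$\gamma:=\inf_{x\in Y}f(x)>0. \tag{3}$$

If a real lower estimate $\eta\le\rho$ is known, (3) can be arranged by replacing $f$ with $1+(f-\eta)_+$. No infimum is assumed to be attained.

**Definition 2.1.** *A weight is a continuous increasing function $w:[0,+\infty)\to[1,+\infty)$. The corresponding residual and limit value are*

$$r_w(x)=w(\|g(x)\|)\,\|g_+(x)\|,\qquad \rho_w=\lim_{\varepsilon\downarrow0}\ \inf\{f(x):x\in Y,\ r_w(x)\le\varepsilon\}.$$

Thus $\rho_w$ is the least limit of $f(x_j)$ along sequences $x_j\in Y$ with $r_w(x_j)\to0$. For the *power weight* $w(t)=(1+t)^\kappa$, $\kappa\ge0$, we write $r_\kappa$ and $\rho_\kappa$. The perturbation function is lower semicontinuous at the origin exactly when $\rho_0=\rho$.

Let $\mathcal T=\{(f(x),g(x)):x\in Y\}$ be the image of the problem, and put

$$\bar\rho=\inf\{u:(u,v)\in\operatorname{cl}\mathcal T,\ v\le0\}.$$

If $(f(x_j),g(x_j))\to(u,v)$ with $v\le0$, then $r_w(x_j)\to0$. Hence, for every weight $w$,

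$$\gamma\le\rho_0\le\rho_w\le\bar\rho\le\rho. \tag{4}$$

**Closure Condition.** *The equality $\bar\rho=\rho$ holds.*

**Proposition 2.1.**

*1) Let $f$ be uniformly continuous on $Y$, and let $\sup\{\operatorname{dist}(x,X_0):x\in Y,\ \|g_+(x)\|\le\varepsilon\}\to0$ as $\varepsilon\downarrow0$. Then $\rho_0=\rho$, and the closure condition holds.*

*2) Let $Y$ be a closed subset of a finite-dimensional space, and let $f,g^1,\dots,g^m$ be lower semicontinuous on $Y$. If $f(x)+\|g(x)\|\to+\infty$ as $\|x\|\to+\infty$ in $Y$, then the closure condition holds.*

**Proof.** 1) If $\|g_+(x_j)\|\to0$, then $\operatorname{dist}(x_j,X_0)\to0$. Uniform continuity gives $\liminf f(x_j)\ge\rho$. Now apply (4).

2) Let $(f(x_j),g(x_j))\to(u,v)$ with $v\le0$. The sequence $x_j$ is bounded, so it has a cluster point $x\in Y$. Lower semicontinuity gives $g(x)\le v\le0$ and $\rho\le f(x)\le u$. $\square$

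The hypotheses of part 1), together with (3), form Assumption 7.1 of [6].

**Definition 2.2.** *A separation function $h:(0,+\infty)\times\mathbb R^m\times\Omega\to[-\infty,+\infty]$ is admissible if $h(\cdot,\cdot;\omega)$ is upper semicontinuous for each $\omega$ and*

$$h(u,v;\omega)\le u\quad\text{for all } u>0,\ v\le0,\ \omega\in\Omega. \tag{5}$$

Inequality (5) is equivalent to weak duality for all problems. Its necessity is seen by taking $X$ to be a single point.

**Proposition 2.2.** *If $h$ is admissible, then $\sup_\omega\mathcal Q(\omega)\le\bar\rho$. If, in addition, $h$ is increasing in $v$ or depends on $v$ only through $v_+$, then $\sup_\omega\mathcal Q(\omega)\le\rho_0$.*

**Proof.** If $(f(x_j),g(x_j))\to(u,v)$ with $v\le0$, then

$$\mathcal Q(\omega)\le\limsup_j h(f(x_j),g(x_j);\omega)\le h(u,v;\omega)\le u.$$

This proves the first assertion. For the second, choose $x_j\in Y$ with $f(x_j)\to\rho_0$ and $g_+(x_j)\to0$. Either additional hypothesis gives

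$$\mathcal Q(\omega)\le\limsup_j h(f(x_j),g_+(x_j);\omega)\le h(\rho_0,0;\omega)\le\rho_0.\qquad\square$$

**Example 2.1.** Consider the convex problem with

$$X=Y=[1,+\infty)\times[0,1],\qquad f(x,y)=2-y,\qquad g(x,y)=(y^2/x,\ 2-x).$$

Here $\rho=2$, and $\bar\rho=2$ by Proposition 2.1. The points $(j,1)$ show that $\rho_0=1$. So every admissible increasing separation function leaves a gap of at least 1.

On the other hand, $1+\|g(x,y)\|\ge x/2$. Therefore, for $\omega>0$,

$$f+\omega(1+\|g\|)\|g_+\|\ \ge\ 2-y+\frac{\omega y^2}{2}\ \ge\ 2-\frac1{2\omega},$$

and the weight $1+t$ closes the gap.

**Remark 2.1.** For $m=1$ we always have $\rho_0=\bar\rho$, since along infeasible points $g_+\to0$ implies $g\to0$. So weights help only when $m\ge2$. In finite dimensions one can always append the redundant constraint $-\|x\|\le0$. This leaves $X_0$, $\rho$ and $\rho_0$ unchanged, and it secures the growth hypothesis in part 2) of Proposition 2.1.

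**Remark 2.2.** A finite convex function of $v$ that is bounded above on $\{v\le0\}$ is increasing. By Proposition 2.2, a finite admissible function must therefore give up convexity in $v$ in order to pass $\rho_0$.

## 3 AUXILIARY FUNCTIONS WITH WEIGHTED CONSTRAINTS

We start from the separation functions described in Assumptions 7.2 and 7.3 of [6].

**Assumption 3.1.** *The set $\Omega\subseteq\mathbb R^l$ contains all vectors $(\lambda,\dots,\lambda)$ with $\lambda>0$. For $u>0$ and $\omega\in\Omega$, the function $h$ satisfies:*

1) *$h(u,v;\omega)=h(u,v_+;\omega)$;*

2) *$h(u,0;\omega)=u$;*

3) *for fixed $u$ and fixed nonzero $v\ge0$, $h(u,v;\omega)\to+\infty$ as $\min_i\omega^i\to+\infty$;*

4) *$h(\cdot,\cdot;\omega)$ is increasing on $\{(u,v):u>0,\ v\ge0\}$.*

The simplest example is $h(u,v;\omega)=u+\omega\|v_+\|$ with $\omega>0$.

The function $h_w$ defined by (2) inherits properties 2)–4) and equals $u$ for $v\le0$. It is continuous whenever $h$ is. Only property 1) is lost. We denote its dual function by

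$$\mathcal Q_w(\omega)=\inf_{x\in Y}h_w(f(x),g(x);\omega).$$

Limits in $\omega$ are taken as $\min_i\omega^i\to+\infty$.

The first lemma is the usual penalty argument (compare [6, 16]), applied to the rescaled constraints.

**Lemma 3.1.** *Under Assumption 3.1, for every weight $w$,*

$$\rho_w\le\liminf_\omega\mathcal Q_w(\omega)\le\sup_{\omega\in\Omega}\mathcal Q_w(\omega)\le\rho.$$

*If $h$ is also admissible, then $\sup_\omega\mathcal Q_w(\omega)=\rho_w$.*

**Proof.** On $X_0$ the auxiliary function equals $f$, so $\mathcal Q_w\le\rho$.

Fix $\varepsilon>0$ and $x\in Y$. By 1), 2) and 4), the auxiliary function at $x$ is at least $f(x)$. If $r_w(x)>\varepsilon$, then $w(\|g(x)\|)g_+(x)\ge\varepsilon e_i$ for some $i$, so the auxiliary function is at least $h(\gamma,\varepsilon e_i;\omega)$. Consequently,

$$\mathcal Q_w(\omega)\ge\min\Bigl\{\inf\{f(x):x\in Y,\ r_w(x)\le\varepsilon\},\ \min_i h(\gamma,\varepsilon e_i;\omega)\Bigr\}.$$

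By 3), the second term tends to $+\infty$. Letting $\varepsilon\downarrow0$ afterwards gives the first inequality.

The last assertion follows from the second part of Proposition 2.2, applied to the constraint mapping $w(\|g\|)g$. $\square$

For $t\ge1$ define

$$\mu(t)=\inf\Bigl(\{1\}\cup\bigl\{\|v_+\|:(u,v)\in\mathcal T,\ \|v\|\le t,\ u\le\bar\rho-1/t\bigr\}\Bigr).$$

**Lemma 3.2.** *The function $\mu$ is positive and decreasing. There exist weights with*

$$w(t)\mu(t)\ge1\quad\text{for all sufficiently large }t, \tag{6}$$

*and every such weight satisfies $\rho_w=\bar\rho$.*

**Proof.** The set of pairs $(u,v)$ in the definition of $\mu(t)$ grows with $t$, so $\mu$ decreases. This set is bounded by (3). If $\mu(t)=0$, its closure contains a point with $v\le0$ and $u\le\bar\rho-1/t$. This contradicts the definition of $\bar\rho$, so $\mu(t)>0$.

The piecewise linear weight with $w(j)=1/\mu(j+1)$ for $j=0,1,\dots$ satisfies (6).

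Now let $w$ be any weight for which the inequality in (6) holds for all $t\ge t_0$, where $t_0\ge1$. Take $x\in Y$ with $f(x)\le\bar\rho-1/t_0$, and put $t=\|g(x)\|$.

- If $t\le t_0$, then $r_w(x)\ge\|g_+(x)\|\ge\mu(t_0)$.
- If $t>t_0$, then $f(x)\le\bar\rho-1/t$, so $r_w(x)\ge w(t)\mu(t)\ge1$.

Thus $r_w$ is bounded away from zero on such points, and $\rho_w\ge\bar\rho-1/t_0$. Since $t_0$ can be taken arbitrarily large, (4) completes the proof. $\square$

**Theorem 3.1.** *For a problem $P(f,g)$ satisfying (3), the following assertions are equivalent:*

1) *the closure condition holds;*

2) *there is a weight $w$ such that, for every $h$ satisfying Assumption 3.1,*

$$\lim_\omega\mathcal Q_w(\omega)=\sup_{\omega\in\Omega}\ \inf_{x\in Y}h\bigl(f(x),\,w(\|g(x)\|)g(x);\,\omega\bigr)=\rho;$$

3) *some admissible separation function has the zero duality gap property.*

*The weights that can be used in 2) are exactly those with $\rho_w=\rho$.*

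**Proof.** By Lemma 3.1, every weight with $\rho_w=\rho$ has the property in 2). The same lemma, applied to $h=u+\omega\|v_+\|$, shows that no other weight has it.

Lemma 3.2 now gives 1) $\Rightarrow$ 2). The function $u+\omega\,w(\|v\|)\|v_+\|$ is admissible, so 2) $\Rightarrow$ 3). Proposition 2.2 and (4) give 3) $\Rightarrow$ 1). $\square$

Under Assumption 7.1 of [6], Proposition 2.1 permits $w\equiv1$, and we recover Theorem 7.1 of that paper. Example 2.1 shows that Theorem 3.1 also covers problems whose perturbation function is not lower semicontinuous.

One may regard $w$ as part of the dual variable. Then (2) is a single separation function, independent of the problem, and it gives the best possible bound even when the closure condition fails.

**Corollary 3.1.** *Let $h$ be admissible and satisfy Assumption 3.1. Then*

$$\max_w\ \sup_{\omega\in\Omega}\mathcal Q_w(\omega)=\bar\rho,$$

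*and no admissible separation function has a larger dual value. If $\mathcal T$ is semialgebraic, the maximum is attained at some power weight, and also at $w(t)=e^t$.*

**Proof.** The first assertion combines (4), Lemmas 3.1 and 3.2, and Proposition 2.2. If $\mathcal T$ is semialgebraic, so is the function $1/\mu$. A semialgebraic function of one variable is bounded by a power of $t$ for large $t$ [3, Section 2.6]. This gives (6) for the stated weights. $\square$

**Remark 3.1.** For the additive penalty, (3) can be dropped if the weight also depends on the objective. For an arbitrary real function $f$,

$$\sup_w\ \inf_{x\in Y}\Bigl(f(x)+w\bigl(|f(x)|+\|g(x)\|\bigr)\|g_+(x)\|\Bigr)=\bar\rho.$$

The inequality $\le$ is proved as in Proposition 2.2. For the converse, let $\eta<\bar\rho$. On each bounded part of $\{(u,v)\in\mathcal T:u\le\eta\}$, the number $\|v_+\|$ is bounded away from zero. Hence on this set $(\eta-u)/\|v_+\|\le w(|u|+\|v\|)$ for some weight $w$. For that weight the infimum is at least $\eta$.

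## 4 SEPARATION FUNCTIONS DEPENDING ON A FINITE-DIMENSIONAL PARAMETER

We now show that one weighted penalty is at least as good as a whole family of separation functions. The parameter set may be any $\sigma$-compact space, for instance an open or closed subset of $\mathbb R^l$.

**Theorem 4.1.** *Let $\Omega$ be $\sigma$-compact, and let $h$ be admissible and jointly upper semicontinuous in $(u,v,\omega)$. Then there is a weight $w$, depending only on $h$, such that*

$$\sup_{\omega\in\Omega}\mathcal Q(\omega)\le\rho_w=\sup_{\lambda>0}\ \inf_{x\in Y}\bigl(f(x)+\lambda r_w(x)\bigr)$$

*for every problem with $m$ constraints satisfying (3).*

**Proof.** The equality is contained in Lemma 3.1.

Write $\Omega$ as an increasing union of compact sets $\Omega_j$, $j\ge1$. The set

$$\{(u,v,\omega):1/j\le u\le j,\ \|v\|\le j,\ \omega\in\Omega_j,\ h(u,v;\omega)\ge u+1/j\}$$

is compact, and by (5) it contains no point with $v\le0$. Hence $\|v_+\|\ge\varepsilon_j$ on it for some $\varepsilon_j\in(0,1]$. We may take the sequence $\varepsilon_j$ decreasing. Let $w$ be the piecewise linear weight with $w(j-1)=1/\varepsilon_j$.

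Consider a problem and a parameter $\omega$. Choose $x_i\in Y$ with $f(x_i)\to\rho_w$ and $r_w(x_i)\to0$.

If $g(x_i)$ has a bounded subsequence, then $\bar\rho\le\rho_w$, and Proposition 2.2 gives $\mathcal Q(\omega)\le\rho_w$.

Otherwise $j_i=\lceil\|g(x_i)\|\rceil\to+\infty$. For large $i$ we have $\omega\in\Omega_{j_i}$, $1/j_i\le f(x_i)\le j_i$ and $r_w(x_i)<1$. The last inequality implies

$$\|g_+(x_i)\|<1/w(j_i-1)=\varepsilon_{j_i}.$$

Therefore $h(f(x_i),g(x_i);\omega)<f(x_i)+1/j_i$. Passing to the limit gives $\mathcal Q(\omega)\le\rho_w$. $\square$

Our counterexamples use integer programs with irrational data, whose irregular behaviour is well known [15]. Let $\alpha\in\mathbb R^n$ have coordinates linearly independent over $\mathbb Q$. Denote by $P_\alpha$ the following problem on $X=Y=\mathbb Z^n$:

$$\max\Bigl\{1,\ 2-\sum_{i=1}^n z^i\Bigr\}\longrightarrow\min\quad\text{subject to}\quad\langle\alpha,z\rangle\le0,\quad-\langle\alpha,z\rangle\le0,\quad-z\le0.$$

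**Lemma 4.1.** *For $P_\alpha$ we have $\bar\rho=\rho=2$. Moreover, $\rho_w=1$ if*

$$\inf\{w(\|z\|)\,|\langle\alpha,z\rangle|:z\in\mathbb Z^n,\ z\ge0,\ z\ne0\}=0,$$

*and $\rho_w=2$ otherwise.*

**Proof.** The only feasible point is $0$, so $\rho=2$. Since $\|g(z)\|\ge\|z\|$, Proposition 2.1 gives $\bar\rho=2$.

If $z$ has a negative coordinate, then $r_w(z)\ge1$. At every other nonzero point,

$$f(z)=1,\qquad\|g_+(z)\|=|\langle\alpha,z\rangle|,\qquad\|g(z)\|=\max\{\|z\|,|\langle\alpha,z\rangle|\}.$$

So $r_w(z)$ and $w(\|z\|)|\langle\alpha,z\rangle|$ coincide when $|\langle\alpha,z\rangle|\le1$, and both exceed 1 otherwise. The formula for $\rho_w$ follows. $\square$

Any sequence of integer vectors has a subsequence lying in one closed orthant. Changing the signs of some coordinates of $\alpha$ turns this orthant into the nonnegative one. We shall use this when applying Lemma 4.1.

**Theorem 4.2.** *Let $m\ge2$ and let $h$ be as in Theorem 4.1. There is a problem with two integer variables that satisfies (3) and the closure condition, and whose duality gap with respect to $h$ is at least 1. If $m\ge4$, its constraints can be taken linear.*

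**Proof.** Let $w$ be the weight from Theorem 4.1. Choose positive integers $a_1<a_2<\dots$ with $2^{a_{j+1}-a_j}\ge j\,w(2^{a_j})$, and put

$$\xi=\sum_{i\ge1}2^{-a_i},\qquad q_j=2^{a_j},\qquad p_j=\sum_{i\le j}2^{a_j-a_i}.$$

Then $0\le p_j\le q_j$ and

$$0<q_j\xi-p_j\le\frac{2}{j\,w(q_j)}.$$

In particular, $\xi$ is irrational. For $\alpha=(\xi,-1)$, Lemma 4.1 gives $\rho_w=1$ and $\bar\rho=\rho=2$. Theorem 4.1 now proves the assertion for $m=4$.

For $m=2$, use instead the constraints $|\langle\alpha,z\rangle|\le0$ and $-\|z\|\le0$. The feasible set, the function $\|g\|$ and the residuals at the points $(q_j,p_j)$ are unchanged. The other values of $m$ are obtained by repeating a constraint. $\square$

## 5 MIXED-INTEGER PROBLEMS WITH SEMIALGEBRAIC CONSTRAINTS

Theorem 4.2 rests on a number with extremely good rational approximations. We now show that, for semialgebraic constraints, approximation of this kind is the only obstacle to the use of power weights.

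**Definition 5.1.** *A subfield $K$ of $\mathbb R$ is Diophantine if, for every vector $\alpha$ with coordinates in $K$, there are $c,\tau>0$ such that*

$$|\langle\alpha,z\rangle|\ge c(1+\|z\|)^{-\tau}\quad\text{for all integer vectors } z \text{ with }\langle\alpha,z\rangle\ne0. \tag{7}$$

It is enough to check (7) when the coordinates of $\alpha$ are linearly independent over $\mathbb Q$. Indeed, the additive group generated by the coordinates has a finite basis. The coefficients of $\langle\alpha,z\rangle$ in this basis are integer linear functions of $z$.

The field of real algebraic numbers is Diophantine by Liouville's inequality (see also Lemma 6.1). For $K=\mathbb Q(\xi)$, clearing denominators reduces (7) to the vectors $(1,\xi,\dots,\xi^D)$. So this field is Diophantine exactly when $\xi$ is not a $U$-number in Mahler's classification. This is the case for $e$, for $\pi$ and for almost every real number [4, Chapter 3].

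A set is *$K$-semialgebraic* if it is a finite Boolean combination of sets given by polynomial inequalities with coefficients in $K$. A mapping is $K$-semialgebraic if its graph is. By the Tarski–Seidenberg theorem [3], a set defined by a first-order formula over the reals with coefficients in $K$ is $K$-semialgebraic.

**Assumption 5.1.**

1) *$X=S\cap(\mathbb Z^n\times\mathbb R^k)$, where $S\subseteq\mathbb R^{n+k}$ is closed and $K$-semialgebraic, and $g:S\to\mathbb R^m$ is continuous and $K$-semialgebraic.*

2) *$\|x\|\le C(1+\|g(x)\|)$ for all $x\in X$.*

3) *For some $s\ge0$, $|f(x)-f(x')|\le C(1+\|x\|)^s\|x-x'\|$ whenever $x,x'\in Y$ and $\|x-x'\|\le1$.*

Item 2) holds if the constraints include a one-sided bound on each variable. It can always be arranged as in Remark 2.1. Item 3) holds for all Lipschitz functions and all real polynomials.

We write $x=(z,y)$, where $z$ is the integer part, and put

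$$\delta(x)=\min\{1,\operatorname{dist}(x,X_0)\}.$$

The next lemma combines the sign description of a graph with the classical lower bound for a nonzero root of a polynomial.

**Lemma 5.1.** *Let $K$ be Diophantine and let $\nu$ be a positive $K$-semialgebraic function. There are $c>0$ and $N\ge1$ such that $\nu(p)\ge c(1+\|p\|)^{-N}$ at every integer point $p$ of its domain.*

**Proof.** The graph of $\nu$ is described by the signs of finitely many polynomials $P_i(p,\sigma)$ with coefficients in $K$. Let $D\ge1$ bound their degrees. It suffices to consider an integer point $p$ with $\nu(p)\le1$.

Some $P_i(p,\cdot)$ vanishes at $\nu(p)$ without vanishing identically. Otherwise all the signs would be constant near $\nu(p)$, and the graph would contain an interval over $p$.

Write this polynomial as $\sum_j a_j(p)\sigma^j$, and let $j_0$ be the least index with $a_{j_0}(p)\ne0$. Dividing its value at $\nu(p)$ by $\nu(p)^{j_0}$, we obtain

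$$|a_{j_0}(p)|\le\nu(p)\sum_{j>j_0}|a_j(p)|\le C\nu(p)(1+\|p\|)^D.$$

The number $a_{j_0}(p)$ is the inner product of two vectors. The first is one of finitely many fixed vectors over $K$. The second is the integer vector of monomials in $p$ of degree at most $D$. Hence (7) gives $|a_{j_0}(p)|\ge c(1+\|p\|)^{-D\tau}$, with $c$ and $\tau$ independent of $p$. Take $N=D(\tau+1)$. $\square$

**Lemma 5.2.** *Let $K$ be Diophantine and let item 1) of Assumption 5.1 hold. There are $C>0$ and $N\ge1$ such that*

$$\delta(x)\le C(1+\|x\|)\,\|g_+(x)\|^{1/N}\qquad(x\in X). \tag{8}$$

**Proof.** For $z\in\mathbb R^n$ and $t\ge1$, let $E(z,t)$ be the set of all $y$ such that $(z,y)\in S$, $\|y\|\le t$, and

$$\|y-y'\|\ge1/t\quad\text{whenever }(z,y')\in S\text{ and }g(z,y')\le0.$$

This set is compact, possibly empty. The function $\|g_+(z,\cdot)\|$ is continuous and positive on it. Therefore

$$\nu(z,t)=\min\bigl(\{1\}\cup\{\|g_+(z,y)\|:y\in E(z,t)\}\bigr)$$

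is a positive function. It is $K$-semialgebraic by the Tarski–Seidenberg theorem.

Let $x=(z,y)\in X$ with $\delta=\delta(x)>0$, and put $t=\lceil\|y\|+1/\delta\rceil$. Since $z$ is an integer vector, each point $(z,y')$ as above belongs to $X_0$. Thus $\|y-y'\|\ge\delta\ge1/t$, and $y\in E(z,t)$.

The point $(z,t)$ is integer and satisfies $1+\|(z,t)\|\le3(1+\|x\|)/\delta$. Lemma 5.1 gives

$$\|g_+(x)\|\ge\nu(z,t)\ge c\,\delta^N(1+\|x\|)^{-N}.\qquad\square$$

We call an auxiliary function *exact* if it equals $f$ on $X_0$ and exceeds $\rho$ at every point of $Y\setminus X_0$. Its infimum over $Y$ is then $\rho$, and its minimizers are precisely the solutions of $P(f,g)$.

**Theorem 5.1.** *For a subfield $K$ of $\mathbb R$, the following assertions are equivalent:*

1) *$K$ is Diophantine;*

2) *for every problem satisfying (3) and Assumption 5.1, there is a power weight $w$ such that $h_w$ has the zero duality gap property for all $h$ satisfying Assumption 3.1;*

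3) *for every such problem, the auxiliary function*

$$M(x,\omega)=f(x)+\omega\,(1+\|g(x)\|)^{\omega}\,\|g_+(x)\|^{1/\omega}$$

*is exact for all sufficiently large real $\omega$.*

**Proof.** Assume 1). We first note that

$$\rho-f(x)\le C(1+\|x\|)^s\delta(x)\qquad(x\in Y). \tag{9}$$

If $\delta(x)<1$, this follows from item 3) of Assumption 5.1, applied to $x$ and a nearest point of the closed set $X_0$. If $\delta(x)=1$, it follows from $f(x)>0$.

Combining (8), (9) and item 2) of Assumption 5.1, we get

$$\rho-f(x)\le C(1+\|g(x)\|)^{s+1}\|g_+(x)\|^{1/N}=C\,r_\kappa(x)^{1/N},\qquad\kappa=N(s+1). \tag{10}$$

Hence $\rho_\kappa=\rho$, and 2) follows from Theorem 3.1.

For $\omega\ge N$ we have $\|g_+\|^{1/N}\le(1+\|g\|)\|g_+\|^{1/\omega}$. Let $\omega>\max\{C,N,s+2\}$, with $C$ taken from (10). Then (10) gives $M(x,\omega)>\rho$ at every infeasible $x\in Y$. This proves 3).

Now suppose that 1) fails. There are then a vector $\alpha$ over $K$ with linearly independent coordinates and nonzero integer vectors $z_j$ such that

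$$(1+\|z_j\|)^j\,|\langle\alpha,z_j\rangle|<1/j.$$

After passing to a subsequence and changing signs, we may assume $z_j\ge0$.

The problem $P_\alpha$ satisfies Assumption 5.1. By Lemma 4.1, $\rho_\kappa=1<\rho$ for every $\kappa$, so 2) fails. Moreover, for every $\omega>0$,

$$M(z_j,\omega)=1+\omega\,r_{\omega^2}(z_j)^{1/\omega}\longrightarrow1.$$

So 3) fails as well. $\square$

**Remark 5.1.** Without integer variables, no restriction on $K$ is needed. Lemma 5.1 is then used only for a function of the single variable $t$, and the nonzero values of a univariate real polynomial at integers are bounded away from zero. In that case (8) is the classical error bound of the type proved in [11, 14].

## 6 MIXED-INTEGER PROBLEMS WITH LINEAR CONSTRAINTS

For linear constraints the suitable powers can be described precisely. In this section $n\ge1$,

$$X=Y=\mathbb Z^n\times\mathbb R^k,\qquad g(z,y)=Az+By-b,$$

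and the real matrix $(A,B)$ has linearly independent columns. In particular, $\|x\|\le C(1+\|g(x)\|)$. Let

$$\Pi=\{z\in\mathbb R^n:g(z,y)\le0\ \text{for some }y\in\mathbb R^k\}.$$

We use Hoffman's theorem [10]. It states that the distance from a point to the solution set of a consistent system of linear inequalities is at most a constant times the largest violation. The constant depends only on the matrix of the system.

**Theorem 6.1.** *For $\kappa\ge0$ and $w(t)=(1+t)^\kappa$, the following assertions are equivalent:*

1) *there is $c>0$ such that $\operatorname{dist}(z,\Pi)\ge c(1+\|z\|)^{-\kappa}$ for all $z\in\mathbb Z^n\setminus\Pi$;*

2) *$h_w$ has the zero duality gap property for every uniformly continuous $f$ satisfying (3) and every $h$ satisfying Assumption 3.1;*

3) *for every Lipschitz $f$ satisfying (3), the function $f+\omega r_\kappa$ is exact for all sufficiently large $\omega$.*

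**Proof.** Assume 1) and let $x=(z,y)\in X$. If $z\in\Pi$, Hoffman's theorem for the matrix $B$ gives $\delta(x)\le C\|g_+(x)\|$. If $z\notin\Pi$, the same theorem for $(A,B)$ gives

$$C\|g_+(x)\|\ge\operatorname{dist}(z,\Pi)\ge c(1+\|z\|)^{-\kappa}.$$

Since $1+\|z\|\le C(1+\|g(x)\|)$ and $\delta\le1$, in both cases

$$\delta(x)\le C\,r_\kappa(x).$$

For uniformly continuous $f$ this implies $\rho_\kappa=\rho$, which proves 2). For Lipschitz $f$, inequality (9) with $s=0$ gives $\rho-f\le Cr_\kappa$, which proves 3).

Suppose that 1) fails. Choose $z_j\in\mathbb Z^n\setminus\Pi$ and $z_j'\in\Pi$ with

$$(1+\|z_j\|)^\kappa\|z_j-z_j'\|\to0.$$

Apply Hoffman's theorem to the system $g(z_j',\cdot)\le0$ at the point $y=0$. It gives $y_j$ with $g(z_j',y_j)\le0$ and $\|y_j\|\le C(1+\|z_j\|)$. The points $x_j=(z_j,y_j)$ satisfy

$$\|g_+(x_j)\|\le C\|z_j-z_j'\|,\qquad\|g(x_j)\|\le C(1+\|z_j\|).$$

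Hence $r_\kappa(x_j)\to0$.

No feasible point has integer part $z_j$, so $\delta(x_j)=1$. For the Lipschitz objective $f=2-\delta$ we therefore have $\rho=2$ and $\inf_X(f+\omega r_\kappa)=1$ for all $\omega>0$. Both 2) and 3) fail. $\square$

For rational data, assertion 1) holds with $\kappa=0$, in agreement with the exactness results of [7, 9].

For algebraic data we need a theorem of Schmidt [18, Theorem 2]. Let $1,\theta_1,\dots,\theta_d$ be real algebraic numbers linearly independent over $\mathbb Q$, and let $\varepsilon>0$. Then only finitely many $d$-tuples of nonzero integers satisfy

$$|q_1\cdots q_d|^{1+\varepsilon}\operatorname{dist}(q_1\theta_1+\dots+q_d\theta_d,\ \mathbb Z)<1.$$

**Lemma 6.1.** *Let $L(z)=\alpha_0+\alpha_1z^1+\dots+\alpha_nz^n$ have real algebraic coefficients, and let $\kappa>n-1$. There is $c>0$ such that $|L(z)|\ge c(1+\|z\|)^{-\kappa}$ for all $z\in\mathbb Z^n$ with $L(z)\ne0$.*

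**Proof.** Choose $\varepsilon>0$ with $(n-1)(1+\varepsilon)\le\kappa$. Let $\theta_1,\dots,\theta_d$ be real algebraic numbers linearly independent over $\mathbb Q$. Apply Schmidt's theorem to each nonempty subfamily of the numbers $\theta_i/\theta_d$, $i<d$, and absorb the finitely many exceptions into the constant. This gives

$$\Bigl|\sum_{i=1}^d q_i\theta_i\Bigr|\ge c\prod_{i=1}^{d-1}\max\{1,|q_i|\}^{-1-\varepsilon}\qquad(q\in\mathbb Z^d,\ q\ne0), \tag{11}$$

the case $q_1=\dots=q_{d-1}=0$ being immediate.

If $\alpha_0,\dots,\alpha_n$ are linearly independent over $\mathbb Q$, apply (11) with $q=(1,z^1,\dots,z^n)$. The first factor of the product equals 1, and $n-1$ factors remain.

Otherwise the additive group generated by these numbers has a basis with $d\le n$ elements. The coefficients of $L(z)$ in this basis are integers bounded by $C(1+\|z\|)$. So (11) applies, again with at most $n-1$ factors. $\square$

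**Theorem 6.2.**

*1) If the entries of $A$, $B$ and $b$ are algebraic, then the assertions of Theorem 6.1 hold for every $\kappa>n-1$, whatever the numbers of constraints and of continuous variables.*

*2) For every $n\ge2$ there is a problem $P_\alpha$ with $n$ variables and algebraic coefficients such that $\rho_\kappa=1<2=\rho$ for all $0\le\kappa<n-1$.*

**Proof.** 1) Fourier–Motzkin elimination describes $\Pi$ by finitely many inequalities $L_i(z)\le0$, where the $L_i$ are affine with algebraic coefficients. If $z\in\mathbb Z^n\setminus\Pi$, then $L_i(z)>0$ for some $i$, and $\operatorname{dist}(z,\Pi)\ge cL_i(z)$. Lemma 6.1 gives assertion 1) of Theorem 6.1.

2) Take $\alpha=(1,2^{1/n},\dots,2^{(n-1)/n})$, whose coordinates are linearly independent over $\mathbb Q$. For a positive integer $j$, the $(j+1)^n$ values of $\langle\alpha,z\rangle$ with $z\in\{0,\dots,j\}^n$ lie in an interval of length $Cj$. Subtracting the two vectors with the closest values, we find a nonzero integer vector $z_j$ with

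$$\|z_j\|\le j,\qquad|\langle\alpha,z_j\rangle|\le Cj^{1-n}.$$

Thus $(1+\|z_j\|)^\kappa|\langle\alpha,z_j\rangle|\to0$ whenever $0\le\kappa<n-1$. Pass to a subsequence in one orthant, change the signs in $\alpha$ accordingly, and apply Lemma 4.1. $\square$

**Remark 6.1.** We do not decide the endpoint $\kappa=n-1$ for $n\ge2$. Let $\alpha=(\xi,-1)$ with $\xi>0$ irrational. By Lemma 4.1, $P_\alpha$ has $\rho_1=\rho$ exactly when $\xi$ is badly approximable. Whether an algebraic number of degree at least three can have this property is a classical problem of Diophantine approximation.
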